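# Minimax Regret in Depth and Horizon for Noise-Free Cascaded Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a composition of $m$ unknown $L$-Lipschitz layers from a Matérn-$\nu$ RKHS ball over $[0,1]^d$, when each query reveals every hidden value exactly. The known upper and lower bounds differ by factors exponential in $m$. We obtain bounds that match up to constants depending on neither $m$ nor the horizon $T$. For $\nu\ge1$, multi-output chains of hidden width $p\ge 2d$, and a sufficiently large fixed RKHS radius, the minimax simple regret has order
$$\min\Big\{1,\;L^{m-1}T^{-\frac1d-\frac{\nu-1}{p}},\;L^{\nu(m-1)}T^{-\frac{\nu}{d}}\Big\},$$
and the minimax cumulative regret is $T$ times this when $d>\nu$. The GPN-UCB algorithm of Li and Scarlett attains these rates without modification. The threshold $2d$ is sharp for $\nu>2$: the formula fails at every width strictly between $d$ and $2d$. We also find the exact order for networks no wider than their input, and the order up to $e^{\delta m}$ for multi-output chains of arbitrary widths.

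## 1 Introduction

Many expensive objectives are computed in stages, each of which passes its output to the next. Grey-box Bayesian optimization models the stages separately and learns from their intermediate outputs (Astudillo & Frazier, 2021). The number of stages is then a basic parameter of the problem, alongside the number of queries.

In this work, we ask how the best possible regret depends on both parameters at once, in the noise-free RKHS model of Li & Scarlett (2024). Their hard instances use depth to *amplify* a small bump, which gains a factor $L$ per layer. We show that a wide layer can instead *stretch and fold* the set of reachable hidden values. This gains a factor $L^\nu$ per layer until the hidden space is full, and the two effects together determine the minimax regret.

### 1.1 Related Work

For a single Matérn function, Bull (2011) established the optimal simple regret $T^{-\nu/d}$. Vakili (2022) conjectured that the sum of posterior standard deviations along any query sequence is $O(T^{1-\nu/d})$ for $d>\nu$. Iwazaki (2025) proved this up to logarithms. The logarithms are removed by estimates of Vazquez & Petit (2026), as explained by Liu (2026), who also proved bounded regret at $\nu=d$. Related determinant bounds appear in greedy approximation (Li & Siegel, 2024; Santin et al., 2023).

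For networks, Kusakawa et al. (2022) and Sussex et al. (2023) gave regret bounds involving a Lipschitz constant of the posterior standard deviation. Curi et al. (2020) used Lipschitz-constrained optimism to limit error growth in model-based control.

The closest work is Li & Scarlett (2024). They introduced GPN-UCB and bounded its cumulative regret for chains, multi-output chains, and feed-forward networks by, respectively,
$$2^{m+1}BL^{m-1}\Sigma_T,\qquad 5^mBL^{m-1}\Sigma_T,\qquad 2^{m+1}\sqrt{D_{2,m}}\,BL^{m-1}\Sigma_T .$$
Here $B$ is the RKHS radius, $D_{2,m}$ is the product of the hidden widths, and $\Sigma_T$ is the largest possible sum of $T$ successive posterior standard deviations in any layer. Their lower bound for $d>\nu\ge 1$ is $\Omega(\min\{T,B(cL)^{m-1}T^{1-\nu/d}\})$ for all three structures. The constant $c$ is below one, though it can often be taken close to one.

### 1.2 Contributions

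- We remove the factors $2^m$ and $5^m$ from the guarantees of GPN-UCB. For the Matérn kernel, we bound its regret jointly in $m$ and $T$.
- We prove matching lower bounds. The main construction winds a torus through the hidden space and loses only a constant factor over all $m$ layers.
- We show that this formula requires width $2d$ when $p>d$ and $\nu>2$. The obstruction concerns flat submanifolds of Euclidean space.
- We show that the factor $\sqrt{D_{2,m}}$ is necessary for feed-forward networks, and we find the long-horizon growth rate in $m$ for wide ones.

| Network | Previous upper bound | Minimax order (this paper) |
|---|---|---|
| Chain | $2^mL^{m-1}T^{1-\nu/d}$ | $L^{m-1}T^{1-\nu/d}$ |
| Multi-output, widths $\le d$ | $5^mL^{m-1}T^{1-\nu/d}$ | $L^{m-1}T^{1-\nu/d}$ |
| Multi-output, width $p\ge2d$ | $5^mL^{m-1}T^{1-\nu/p}$ | $\min\{L^{m-1}T^{1-\frac1d-\frac{\nu-1}p},\,L^{\nu(m-1)}T^{1-\frac\nu d}\}$ |
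| Feed-forward, widths $\le d$ | $2^m\sqrt{D_{2,m}}L^{m-1}T^{1-\nu/d}$ | $\sqrt{D_{2,m}}L^{m-1}T^{1-\nu/d}$ |

*Table 1: Cumulative regret for $d>\nu\ge1$, fixed $L>1$, and sufficiently large fixed $B$. All entries are capped at $T$. The previous upper bounds combine Li & Scarlett (2024) with the sharp black-box bound on $\Sigma_T$. The previous lower bound is $(cL)^{m-1}T^{1-\nu/d}$ in every row.*

For fixed $m$, the eventual exponent $\nu/d$ is to be expected, since a composition of smooth maps is smooth. The new information is how the regret grows with depth, including the intermediate exponent $\frac1d+\frac{\nu-1}p$.

## 2 Problem Setup

The objective on $\mathcal X=[0,1]^d$ is $g=f^{(m)}\circ\dots\circ f^{(1)}$, where $f^{(i)}:\mathbb R^{d_i}\to\mathbb R^{d_{i+1}}$, $d_1=d$, and $d_{m+1}=1$. Write
$$G_j=f^{(j)}\circ\dots\circ f^{(1)},\quad G_0=\mathrm{id},\quad x^{(i)}=G_{i-1}(x),\quad \mathcal X^{(i)}=G_{i-1}(\mathcal X),\quad d_{\max}=\max_i d_i .$$
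A query $x_t$ reveals $x_t^{(2)},\dots,x_t^{(m+1)}$ and incurs regret $r_t=\max_{\mathcal X}g-g(x_t)$. We use two criteria:

- **Simple regret:** the regret $r_T^*$ of a point returned after $T$ queries.
- **Cumulative regret:** $R_T=\sum_{t\le T}r_t$.

Let $\mathsf r_T$ and $\mathsf R_T$ be the minimax values of their expectations, over randomized algorithms and over all networks of the given structure and dimensions. Returning a uniformly chosen one of the first $n$ queries shows that
$$\mathsf R_T\ge n\,\mathsf r_n\qquad(n\le T).\tag{1}$$

### 2.1 Kernelized Bandits

Let $k$ be the Matérn kernel with smoothness $\nu>0$, a fixed length-scale, and $k(z,z)=1$. Set $\bar\nu=\max\{\nu,1\}$. On $\mathbb R^q$, the spectral density of $k$ is proportional to $(a^2+\|\omega\|^2)^{-\nu-q/2}$ for some $a>0$. The RKHS norm $\|\cdot\|_k$ is equivalent to the Sobolev norm of order $\nu+q/2$ (Kanagawa et al., 2018). Unmarked norms are Euclidean or operator norms.

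### 2.2 Network Structures

Fix known constants $B>0$ and $L>1$. Lipschitz conditions are imposed on all of $\mathbb R^{d_i}$.

- **Multi-output chain:** each layer $f$ is $L$-Lipschitz, and its coordinates satisfy $\sum_j\|f_j\|_k^2\le B^2$. This corresponds to the operator-valued kernel $k\mathbf I$.
- **Feed-forward network:** each coordinate $f_j$ of each layer is $L$-Lipschitz and satisfies $\|f_j\|_k\le B$.
- **Chain:** the common special case $d_2=\dots=d_m=1$.

Layers meeting the relevant condition are *admissible*. A network is *narrow* if $d_{\max}=d$, and has *width $p$* if $m\ge2$ and $d_2=\dots=d_m=p$. The amplification after layer $i$ is
$$A_i=L^{m-i}\ \text{ (multi-output chains)},\qquad A_i=L^{m-i}\sqrt{d_{i+1}\cdots d_m}\ \text{ (feed-forward networks)}.$$

Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $k,d_{\max},B,L$. **They never depend on $m$ or $T$.**

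### 2.3 Surrogate GP Model

Let $\mu_t^{(i)}$ and $\sigma_t^{(i)}$ be the coordinatewise noise-free posterior mean and the posterior standard deviation of layer $i$ after $t$ queries, with repeated inputs discarded. Let $|\cdot|_*$ be the Euclidean norm for multi-output chains and the maximum norm for feed-forward networks. The scalar bound $|f-\mu_t|\le\|f\|_k\sigma_t$ (Kanagawa et al., 2018, Corollary 3.11) gives
$$|f^{(i)}(z)-\mu_t^{(i)}(z)|_*\le B\sigma_t^{(i)}(z).\tag{2}$$

## 3 GPN-UCB Algorithm and Regret Bounds

We recall the algorithm of Li & Scarlett (2024). Define
$$\mathcal C_t^{(i)}(z)=\big\{v:\ |v-\mu_t^{(i)}(z')|_*\le B\sigma_t^{(i)}(z')+L\|z-z'\|\ \text{ for all }z'\big\}.$$
Set $\Delta_t^{(1)}(x)=\{x\}$, and let $\Delta_t^{(i+1)}(x)$ be the union of $\mathcal C_t^{(i)}(z)$ over $z\in\Delta_t^{(i)}(x)$. For chains and feed-forward networks, this union is replaced by its axis-parallel bounding box. GPN-UCB queries a maximizer $x_t$ of
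$$\mathrm{UCB}_{t-1}(x)=\sup\Delta_{t-1}^{(m+1)}(x).$$

Let $r_{(n)}$ be the $n$-th largest of $r_1,\dots,r_T$. We return the best observed point, so that $r_T^*=r_{(T)}$ and $R_T=\sum_{n\le T}r_{(n)}$.

**Theorem 1 (Error propagation).** *For all three structures, GPN-UCB satisfies*
$$r_t\le2B\sum_{i=1}^mA_i\,\sigma_{t-1}^{(i)}(x_t^{(i)}),\qquad\text{and hence}\qquad R_T\le2\min\Big\{m,\frac L{L-1}\Big\}BA_1\Sigma_T .$$

Appendix A.1 contains the proof. It uses only (2) and the Lipschitz condition, so it applies to other kernels as well.

The Matérn bounds involve three rates. With $h_i(n)=\min_{j\le i}L^{i-j}n^{-1/d_j}$, they are
$$\rho(n)=\min\Big\{1,\;L^{m-1}n^{-\frac1d-\frac{\bar\nu-1}{d_{\max}}},\;L^{\bar\nu(m-1)}n^{-\frac{\bar\nu}d}\Big\},$$
$$\widetilde\rho(n)=\min\Big\{1,\;\max_{i\le m}L^{m-i}h_i(n)^{\bar\nu}\Big\},\qquad \rho_0(n)=\min\{1,\;A_1n^{-\bar\nu/d}\}.$$

**Theorem 2 (GPN-UCB for the Matérn kernel).** *For all $B>0$, $L>1$, and $n\le T$:*

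*(a) For multi-output chains of any widths, $r_{(n)}\le C\rho(n)$ and $r_{(n)}\le Cm^{2\bar\nu}\widetilde\rho(n)$.*

*(b) For any of the three structures, if the network is narrow or $\nu\le1$, then $r_{(n)}\le C\rho_0(n)$.*

See Appendix A.3 for the proof.

## 4 Algorithm-Independent Lower Bounds

Below, $B_0$ depends only on $k,d_{\max},L$, and on $\delta$ where indicated. The constant $c_\delta$ may also depend on $\delta$.

**Theorem 3 (Lower bounds).** *For all $m$ and $T$:*

*(a) For any structure and any widths, if $B\ge C_0L$, then*
$$\mathsf r_T\ge c\min\{1,\;A_1BT^{-\nu/d},\;A_1LT^{-1/d}\}\ge c\rho_0(T).$$
*Here $c$ and $C_0\ge1$ depend only on $k$ and $d_{\max}$.*

*(b) For multi-output chains of width $p\ge2d$, if $B\ge B_0$, then $\mathsf r_T\ge c\rho(T)$.*

*(c) For multi-output chains of any widths and any $\delta>0$, if $B\ge B_0(\delta)$, then $\mathsf r_T\ge c_\delta e^{-\delta m}\widetilde\rho(T)$.*

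The proof occupies Appendix B. Following Bull (2011), we hide a bump, and following Li & Scarlett (2024), we amplify it in later layers. The difference is that our bump sits in an intermediate layer $i$.

A bump of width $h$ in that layer has final height about $L^{m-i}h^{\bar\nu}$. To hide it, the earlier layers must send $4T$ inputs to points at mutual distance $h$. The Lipschitz condition limits $h$ to order $L^{i-1}T^{-1/d}$, and the volume of the hidden space limits it to order $T^{-1/p}$.

The main task is to reach these limits without losing a constant factor in each layer. We use a time-varying version of the fat solenoid of Tsujii (2001), with forcing terms whose Lipschitz costs are summable.

## 5 Comparison of Bounds

**Theorem 4 (Minimax regret).** *Consider either multi-output chains of width $p\ge2d$ with $B\ge B_0$ and $\phi=\rho$, or any structure that is narrow or has $\nu\le1$, with $B\ge C_0L$ and $\phi=\rho_0$. Then*
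$$\mathsf r_T\asymp\phi(T).$$
*If no power of $n$ in the definition of $\phi$ is $n^{-1}$, then also*
$$\mathsf R_T\asymp\max_{n\le T}n\phi(n),$$
*which equals $T\phi(T)$ when $d>\bar\nu$. Otherwise, the second relation holds up to a factor $1+\log T$. GPN-UCB attains the upper bounds.*

*Proof.* Theorems 2 and 3 give the first claim. Together with (1), they give
$$c\max_{n\le T}n\phi(n)\le\mathsf R_T\le C\sum_{n\le T}\phi(n)\le C\sum_{j:\,1\le 2^j\le T}2^j\phi(2^j).$$
The last sum has at most $1+\log_2T$ terms. Group them by which expression attains the minimum in $\phi$. If no exponent equals $-1$, each group lies in a geometric progression with a fixed ratio different from one. Its sum is then at most $C$ times its largest term. ∎

Thus, at width $p\ge2d$ with $d>\nu>1$, no algorithm guarantees $O(K^mT^{1-\nu/d})$ for any $K<L^\nu$.

The theorem also determines the bounded regret that arises when $\nu>d$. Put $\alpha=\frac1d+\frac{\nu-1}p$. For multi-output chains,
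$$\sup_T\mathsf R_T\asymp\begin{cases}L^{(m-1)d/\nu}&\text{for narrow networks},\\ L^{(m-1)/\alpha}&\text{for width }p\ge2d\text{ and }\alpha>1,\\ L^{(m-1)d(p-\nu)/(p-d)}&\text{for width }p\ge2d\text{ and }\alpha<1.\end{cases}$$

For other widths, Theorems 2(a) and 3(c) match up to $C_\delta e^{\delta m}$ for any $\delta>0$, once $B$ is large enough. The next result shows that some loss relative to $\rho$ is unavoidable.

**Theorem 5 (Sharpness of the threshold $2d$).** *Let $\nu>2$ and $d<p<2d$. For multi-output chains of width $p$, and all $B>0$ and $L>1$,*
$$\lim_{m\to\infty}\ \limsup_{T\to\infty}\ \frac{\mathsf r_T}{\rho(T)}=0 .$$

Finally, a wide feed-forward layer can stretch one direction by $\sqrt pL$, but it can stretch $d$ directions simultaneously only by $\sqrt{p/d}\,L$.

**Theorem 6 (Wide feed-forward networks).** *Consider feed-forward networks of width $p>d$ with $\nu>1$, and let $\Lambda=\max\{\sqrt pL,\,(\sqrt{p/d}\,L)^\nu\}$. For $\delta>0$, $B\ge B_0(\delta)$, and all sufficiently large $T$ (depending on $m$),*
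$$c_\delta e^{-\delta m}\Lambda^{m-1}T^{-\nu/d}\le\mathsf r_T\le Cm^{2\nu}\Lambda^{m-1}T^{-\nu/d}.$$
*GPN-UCB attains the upper bound.*

Theorems 5 and 6 are proved in Appendix C.

## 6 Conclusion

We have determined the minimax regret jointly in depth and horizon for narrow networks and for multi-output chains of width at least $2d$, and shown that GPN-UCB attains it. Several questions remain open. The lower bounds for wide networks need $B$ large relative to $L$, so they do not settle the limit $L\to\infty$ with $B=\Theta(L)$. The exact order for $d<p<2d$ is unknown, as is the short-horizon behavior of wide feed-forward networks. At the critical exponents, our cumulative bounds retain a logarithm, which Liu (2026) removes for a single layer.

# Appendix

## A Analysis of GPN-UCB

### A.1 Proof of Theorem 1

By (2) and the Lipschitz condition, $f^{(i)}(z)\in\mathcal C_t^{(i)}(z)$ for every $z$. Induction gives $x^{(i)}\in\Delta_t^{(i)}(x)$. Hence $\mathrm{UCB}_t\ge g$, and $r_t\le\mathrm{UCB}_{t-1}(x_t)-g(x_t)$.

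We track the radius of each region about a true trajectory. Fix $x,\tilde x\in\mathcal X$ and let
$$e_i=\sup\{\|z-\tilde x^{(i)}\|:z\in\Delta_t^{(i)}(x)\}.$$
For $z\in\Delta_t^{(i)}(x)$ and $v\in\mathcal C_t^{(i)}(z)$, taking $z'=\tilde x^{(i)}$ and applying (2) yields
$$|v-\tilde x^{(i+1)}|_*\le2B\sigma_t^{(i)}(\tilde x^{(i)})+Le_i .$$
For multi-output chains, the right side bounds $e_{i+1}$. For feed-forward networks, the maximum-norm bound passes to the bounding box, so $e_{i+1}$ is at most $\sqrt{d_{i+1}}$ times the right side. In both cases, iteration gives
$$\mathrm{UCB}_t(x)\le g(\tilde x)+LA_1\|x-\tilde x\|+2B\sum_{i=1}^mA_i\sigma_t^{(i)}(\tilde x^{(i)}).\tag{3}$$
Apply (3) at time $t-1$ with $x=\tilde x=x_t$ to get the first claim. The second follows from $A_i\le L^{1-i}A_1$. ∎

### A.2 Ranked Posterior Standard Deviations

On a cube, the following estimate is known (Section 1.1). We need a version for folded sets, with explicit dependence on their covering numbers.

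**Lemma 1.** *Let $Z\subset\mathbb R^q$, $s\in\mathbb N$, and $W\ge1$. Suppose that for every integer $j\ge1$, the set $Z$ is covered by $j^s$ balls of radius $W/j$. Then, for any finite sequence $(z_t)$ in $Z$, the $n$-th largest value of $\sigma_{t-1}(z_t)$ is at most $C(Wn^{-1/s})^\nu$, where $C=C(k,q,s)$.*

*If instead $W>0$ and the covering holds only for $j\ge j_0$, the conclusion holds for $n\ge n_0(k,q,s,W,j_0)$.*

*Proof.* The features $\varphi_z(\omega)=e^{\mathrm i\omega\cdot z}$, viewed in $L^2$ of the spectral measure, have inner products $k(z,z')$. For $\|z-z_0\|\le h$, approximate $\varphi_z$ by
$$\mathbf 1\{\|\omega\|\le1/h\}\,e^{\mathrm i\omega\cdot z_0}\sum_{l=0}^{\lfloor\nu\rfloor}\frac{(\mathrm i\omega\cdot(z-z_0))^l}{l!}.$$
As $z$ varies, these approximants lie in a space of dimension at most $N=\binom{q+\lfloor\nu\rfloor}{q}$. The squared error is at most
$$C\int_{\mathbb R^q}\min\{1,h\|\omega\|\}^{2\lfloor\nu\rfloor+2}\,\|\omega\|^{-2\nu-q}\,d\omega\le Ch^{2\nu}.$$
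Thus all features of $Z$ are within $C(W/j)^\nu$ of one space of dimension at most $Nj^s$.

Choose any $n$ terms of the sequence, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of their Gram matrix $\mathbf K$. By the Eckart–Young theorem,
$$\sum_{a>Nj^s}\lambda_a\le Cn(W/j)^{2\nu}.$$
For $a\ge2N$, take $j=\lfloor(a/2N)^{1/s}\rfloor$. The tail sum then contains at least $a/2$ terms of size at least $\lambda_a$, so
$$\lambda_a\le CnW^{2\nu}a^{-1-2\nu/s}.\tag{4}$$
This also holds for $a<2N$, because $\lambda_a\le n$ and $W\ge1$. Using $n!\ge(n/e)^n$, we obtain $\det\mathbf K\le(CW^{2\nu}n^{-2\nu/s})^n$.

The determinant is the product of the variances of the chosen points, each conditioned on the earlier chosen points. Conditioning on all earlier points can only reduce these variances. Hence some chosen term has $\sigma_{t-1}(z_t)\le(\det\mathbf K)^{1/(2n)}$, which proves the first claim.

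Under the weaker hypothesis, (4) holds for $a\ge2Nj_0^s$. Using $\lambda_a\le n$ for the remaining indices multiplies the determinant bound by a factor bounded independently of $n$. The $2n$-th root of that factor is at most $2$ for large $n$. ∎

### A.3 Proof of Theorem 2

We always have $r_t\le2B$, which accounts for the truncation of each rate at $1$.

**The case $\nu\le1$.** Apply (3) with $\tilde x=x_s$ for $s<t$. The standard deviations vanish and $g$ is $LA_1$-Lipschitz, so $r_t\le2LA_1\|x_t-x_s\|$. Among any $n\ge2$ queries, two are within distance $Cn^{-1/d}$. Therefore $r_{(n)}\le C\rho_0(n)$. For multi-output chains with $\bar\nu=1$, the three rates coincide.

**The case $\nu>1$.** Let $\gamma=1/(2\nu)$, and let $\sigma_{(a)}^{(i)}$ be the $a$-th largest of the values $\sigma_{t-1}^{(i)}(x_t^{(i)})$. Raise the first bound of Theorem 1 to the power $\gamma<1$, use subadditivity, and sum over the $n$ worst rounds:
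$$n\,r_{(n)}^\gamma\le\sum_{i=1}^m(2BA_i)^\gamma\sum_{a\le n}\big(\sigma_{(a)}^{(i)}\big)^\gamma.\tag{5}$$

For (a), each $\mathcal X^{(j)}$ lies in a $d_j$-dimensional cube of side $2\max\{B,1\}$. For $j\le i$, the set $\mathcal X^{(i)}$ is its image under an $L^{i-j}$-Lipschitz map. Lemma 1 therefore applies with $s=d_j$ and $W=CL^{i-j}$. Minimizing over $j$ gives, for $a\le n$,
$$\sigma_{(a)}^{(i)}\le Ch_i(a)^\nu\le C(n/a)^\nu h_i(n)^\nu.$$
Since $\sum_{a\le n}(n/a)^{1/2}\le2n$, inequality (5) becomes
$$r_{(n)}^\gamma\le C\sum_{i=1}^m\big(L^{m-i}h_i(n)^\nu\big)^\gamma.\tag{6}$$
Bounding the sum by $m$ times its largest term proves the claim for $\widetilde\rho$.

For $\rho$, let $u=n^{1/d-1/d_{\max}}\ge1$. Taking $j=1$ and $j=i$ in the definition of $h_i$ shows that
$$L^{m-i}h_i(n)^\nu\le L^{m-1}n^{-\nu/d}\,\frac{\min\{L^{i-1},u\}^\nu}{L^{i-1}}.$$
The last fraction grows with ratio $L^{\nu-1}$ on the indices with $L^{i-1}\le u$, and decays with ratio $1/L$ on the others. It never exceeds $\min\{L^{m-1},u\}^{\nu-1}$. Summing the two geometric series in (6) gives
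$$r_{(n)}\le CL^{m-1}n^{-\nu/d}\min\{L^{m-1},u\}^{\nu-1},$$
which is the required bound.

For (b), apply Lemma 1 to a cube containing $\mathcal X^{(i)}$. Since $d_i\le d$, we get $\sigma_{(a)}^{(i)}\le Ca^{-\nu/d}$. Then (5) and $A_i\le L^{1-i}A_1$ give $r_{(n)}\le CA_1n^{-\nu/d}$. ∎

## B Lower Bounds (Proof of Theorem 3)

A set is *$h$-separated* if its pairwise distances are at least $h$. A grid gives $n$ points of $[0,1]^w$ that are $n^{-1/w}$-separated.

Call a family of smooth maps *tame* if their supports lie in a common ball and their derivatives of each order are uniformly bounded. A tame family has bounded Sobolev norms. Its $L$-Lipschitz members are therefore all admissible once $B$ is large enough.

We use the cutoff $\tau(z)=\zeta(\|z\|)z/\|z\|$, where $\zeta$ is smooth and compactly supported, $\zeta(s)=s$ on $[0,R]$, and $|\zeta'|\le1$. This map is smooth, compactly supported, and $1$-Lipschitz, and it is the identity on the ball of radius $R$. In every construction below, the reachable values are bounded independently of $m$ and $T$. We fix $R$ large enough to contain them.

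### B.1 Hiding a Bump, and Proof of Part (a)

**Lemma 2.** *Let $B\ge C_0L$, $i\le m$, and $0<h\le1$. Suppose that for some admissible $f^{(1)},\dots,f^{(i-1)}$, the set $\mathcal X^{(i)}$ contains $h$-separated points $z_1,\dots,z_{4T}$. Then*
$$\mathsf r_T\ge c\min\{1,A_iBh^\nu,A_iLh\}\ge c\min\{1,A_ih^{\bar\nu}\},$$
*where $c$ and $C_0\geq 1$ depend only on $k$ and $d_{\max}$.*

*Proof.* Fix a smooth $\psi$ supported in the open ball of radius $1/2$, with $0\le\psi\le1=\psi(0)$. Rescaling the Fourier transform gives $\|\psi(\cdot/h)\|_k\le Ch^{-\nu}$.

Let $u_j\in\mathbb R^{d_j}$ be the first basis vector for multi-output chains, and the all-ones vector for feed-forward networks. Put $\epsilon=\min\{1/A_i,\,cBh^\nu,\,cLh\}$. Complete the given layers to a network $g_a$ by setting
$$f^{(i)}(z)=\epsilon\,\psi\Big(\frac{z-z_a}h\Big)u_{i+1},\qquad f^{(j)}(z)=L\Big\langle\tau(z),\frac{u_j}{\|u_j\|}\Big\rangle u_{j+1}\quad(j>i),$$
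with $R=1$. These layers are admissible for small $c$ and large $C_0$. The inputs to layers $j>i$ have norm at most $A_i\epsilon\le1$, so
$$g_a(x)=A_i\epsilon\,\psi\big((x^{(i)}-z_a)/h\big),\qquad \max_{\mathcal X} g_a=A_i\epsilon.$$

Let $g_0$ be the same network with $f^{(i)}=0$. Fix the algorithm's random seed and run it on $g_0$. At layer $i$, its $T$ queries and its returned point meet at most $T+1\le2T$ of the $4T$ disjoint bump supports.

For every other $a$, the run on $g_a$ produces identical observations, including all hidden values, and has simple regret $A_i\epsilon$. Averaging over $a$ and the seed gives $\mathsf r_T\ge A_i\epsilon/2$. ∎

Part (a) is the case $i=1$ and $h=(4T)^{-1/d}$.

### B.2 Hard Functions for Width $p\ge2d$ (Proof of Part (b))

Let $i\le m$ be the largest index with $L^{i-1}\le T^{1/d-1/p}$, and set $h=L^{i-1}T^{-1/d}$. Then $h\le T^{-1/p}$ and $L^i\ge\min\{L^{m-1},T^{1/d-1/p}\}$. Consequently,
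$$\min\{1,L^{m-i}h^{\bar\nu}\}=\min\{1,L^{m-1}T^{-\bar\nu/d}L^{(i-1)(\bar\nu-1)}\}\ge c\rho(T).\tag{7}$$
By Lemma 2, it suffices to make $\mathcal X^{(i)}$ contain $4T$ points that are $ch$-separated. If $i$ is bounded by a constant, (7) and part (a) already give the result. We may therefore assume that $i$ exceeds a suitable constant.

**Step 1: Coordinates near a flat torus.** Let $q=p-d$, $b=\lceil L\rceil\ge2$, and $e(t)=\exp(2\pi\mathrm it)$. Identify $\mathbb R^p$ with $\mathbb C^d\times\mathbb R^{p-2d}$. For $\theta\in(\mathbb R/\mathbb Z)^d$ and $y\in\mathbb R^q$, define
$$\Psi(\theta,y)=\big((1+y_1)e(\theta_1),\dots,(1+y_d)e(\theta_d),\,y_{d+1},\dots,y_q\big).$$
Let $\mathrm{dist}$ be the maximum-coordinate distance on the torus. For $\|y\|_\infty,\|y'\|_\infty\le1/2$,
$$\|\Psi(\theta,y)-\Psi(\theta',y')\|\le\eta\quad\Longrightarrow\quad\mathrm{dist}(\theta,\theta')\le\eta/2,\quad\|y-y'\|_\infty\le\eta.\tag{8}$$
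This follows from $|re(t)-r'e(t')|^2=(r-r')^2+rr'|e(t)-e(t')|^2$ and $|e(t)-e(t')|\ge4\,\mathrm{dist}(t,t')$.

**Step 2: Winding and forcing.** Choose a smooth function $\zeta_0$ on $[0,\infty)$ that vanishes near $0$, equals $r$ for $r\ge1/2$, and satisfies $0\le\zeta_0(r)\le r$ and $0\le\zeta_0'\le2$. For example, mollify $\max\{0,\min\{2r-1/4,r\}\}$ with a narrow symmetric kernel.

Let $\Omega$ act by $re(t)\mapsto\zeta_0(r)e(bt)$ on each complex coordinate and by the identity on the others. The singular values of its derivative are of the form $\zeta_0'(r)$, $b\zeta_0(r)/r$, or $1$. Thus $\Omega$ is smooth and $b$-Lipschitz. It fixes $0$, and $\Omega(\Psi(\theta,y))=\Psi(b\theta,y)$ whenever $\|y\|_\infty\le1/2$.

Let $E(\theta)=(e(\theta_1),\dots,e(\theta_d))\in\mathbb R^{2d}$. Fix a smooth $\chi$ that equals $1$ on $\{\Psi(\theta,y):\|y\|_\infty\le1/2\}$ and is compactly supported in the region where all complex coordinates are nonzero. The angles $\theta(z)$ are smooth torus-valued functions on that region. For $M\in[-1,1]^{q\times2d}$, define
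$$U_M(z)=\chi(z)\big[\Psi(\theta,ME(\theta))-\Psi(\theta,0)\big],\qquad\theta=\theta(z).$$
The maps $U_M$ form a tame family, so they share a Lipschitz constant $\kappa$.

Let $K\ge0$ be the largest integer with $b^K\exp(\kappa)\le L^{i-2}$, so that $b^K\ge cL^{i-1}$. For $1\le l\le K$ and matrices $M_l$ to be chosen, set
$$a_l=\frac{1-b^{-d/(2q)}}{4d}\,b^{-(K-l)d/(2q)},\qquad F_l=\Omega\circ(\mathrm{id}+a_lU_{M_l}).$$
Each $F_l$ fixes $0$ and has Lipschitz constant at most $\lambda_l=b(1+\kappa a_l)$. Since $\sum_la_l\le1/(4d)$,
$$\lambda_1\cdots\lambda_K\le b^K\exp(\kappa)\le L^{i-2}.\tag{9}$$

Because $\Psi$ is affine in $y$, the map $\mathrm{id}+a_lU_{M_l}$ adds $a_lM_lE(\theta)$ to the $y$-coordinate. As $\|M_lE(\theta)\|_\infty\le2d$, a trajectory starting from $y=0$ keeps $\|y\|_\infty\le1/2$. Hence
$$S(x):=F_K\circ\dots\circ F_1(\Psi(x,0))=\Psi\big(b^Kx,Y(x)\big),\qquad Y(x)=\sum_{l=1}^Ka_lM_lE(b^{l-1}x).$$

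**Step 3: The image is well spread.** We use a random-coefficient second-moment argument, in the spirit of Hunt (1998). Let $x,x'$ be uniform on $\mathcal X$ and let the entries of the $M_l$ be uniform on $[-1,1]$, all independently. We claim that for $0<\eta\le1$,
$$\Pr\big(\|S(x)-S(x')\|\le\eta\big)\le(\eta/b^K)^d+C\eta^p.\tag{10}$$

By (8), the event forces $x-x'$ to be within torus distance $\eta/(2b^K)$ of some $u\in(b^{-K}\mathbb Z/\mathbb Z)^d$. For each $u$, this has probability $(\eta/b^K)^d$. The choice $u=0$ gives the first term of (10).

For $u\ne0$, let $l\in\{1,\dots,K\}$ be the least integer with $b^lu=0$ on the torus. At most $b^{ld}$ points $u$ have a given value of $l$. Some coordinate of $b^{l-1}u$ is a nonzero multiple of $1/b$ modulo one. The same coordinate of $b^{l-1}(x-x')$ is then at distance at least $1/(2b)$ from $\mathbb Z$. Hence $E(b^{l-1}x)-E(b^{l-1}x')$ has a real coordinate of absolute value at least $1/b$.

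Condition on $x$, $x'$, and all matrix entries except the corresponding column of $M_l$. The $q$ coordinates of $Y(x)-Y(x')$ are then independent and uniform on intervals of length at least $2a_l/b$. So $\|Y(x)-Y(x')\|_\infty\le\eta$ has conditional probability at most $(b\eta/a_l)^q$. The nonzero $u$ therefore contribute at most
$$\sum_{l=1}^Kb^{ld}\Big(\frac\eta{b^K}\Big)^d\Big(\frac{b\eta}{a_l}\Big)^q\le C\eta^p\sum_{l=1}^Kb^{-(K-l)d/2}\le C\eta^p,$$
which proves (10).

Take $\eta=ch$ with $c$ small. Since $h\le Cb^KT^{-1/d}$ and $h\le T^{-1/p}$, the right side of (10) is at most $1/(4T)$. Fix matrices for which the probability over $x,x'$ alone is at most $1/(4T)$.

Let $Z$ be a maximal $(\eta/2)$-separated subset of $S(\mathcal X)$. Assigning each point to a nearest element of $Z$ partitions $S(\mathcal X)$ into $|Z|$ Borel sets of diameter at most $\eta$. By Cauchy–Schwarz, $S(x)$ and $S(x')$ fall in the same set with probability at least $1/|Z|$. Thus $|Z|\ge4T$.

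**Step 4: Realization by $L$-Lipschitz layers.** Let $f^{(1)}(x)=\beta_0\chi_0(x)\Psi(x,0)$. Here $\chi_0$ is a fixed smooth, compactly supported function equal to $1$ on $\mathcal X$, and the constant $\beta_0>0$ makes $f^{(1)}$ $1$-Lipschitz. Put $n_0=0$ and
$$n_l=\lceil\log_L(\lambda_1\cdots\lambda_l)\rceil,\qquad s_l=n_l-n_{l-1},\qquad\beta_l=\frac{\beta_0L^{n_l}}{\lambda_1\cdots\lambda_l}\in[\beta_0,L\beta_0).$$
Since $L\le\lambda_l\le b(1+\kappa)$, we have $1\le s_l\le C$.

Block $l$ consists of $s_l-1$ copies of $L\tau$, followed by the layer
$$z\mapsto\beta_l\,F_l\Big(\frac{\tau(z)}{\beta_{l-1}L^{s_l-1}}\Big).$$
This layer has Lipschitz constant at most $\beta_l\lambda_l/(\beta_{l-1}L^{s_l-1})=L$, and it has compact support because $F_l(0)=0$. On reachable points, the block maps $\beta_{l-1}z$ to $\beta_lF_l(z)$.

By (9), the first layer and the $K$ blocks use $1+n_K\le i-1$ layers. Fill any remaining positions before layer $i$ with $\tau$. All these layers belong to a tame family independent of $m$ and $T$, which determines $B_0$. Finally, $\mathcal X^{(i)}=\beta_KS(\mathcal X)$ contains the $ch$-separated set $\beta_KZ$. ∎

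### B.3 Hard Functions for Arbitrary Widths (Proof of Part (c))

Identify $\mathbb R^w$ with the span of the first $w$ coordinates of any larger space. Let $P$ keep these coordinates and pad with zeros to the required output dimension. The next lemma is a smooth, randomized version of the baker's map.

**Lemma 3.** *There is an integer $\kappa=\kappa(d_{\max})$ with the following property. Let $w\le q\le d_{\max}$, $w\le w'\le q'\le d_{\max}$, and $b\ge1$. Let $Z\subset[0,2]^w$ consist of $n$ points that are $h$-separated. Then there is a $\kappa b$-Lipschitz map $F:\mathbb R^q\to\mathbb R^{q'}$ such that $F(Z)\cap[0,2]^{w'}$ contains at least $n/\kappa$ points that are $\min\{bh,\frac14n^{-1/w'}\}$-separated. The map belongs to a tame family depending only on $b$ and $d_{\max}$.*

*Proof.* Cover $bZ$ by the cubes $u+[0,1)^w$ with $u\in\mathbb Z^w\cap[0,2b]^w$. The cubes of some parity class $U$ contain at least $2^{-w}n$ points. Keep only those points.

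Fix a smooth $\chi$ equal to $1$ on $[0,1]^q$ and supported in $(-1/2,3/2)^q$. With independent $\xi_u$ uniform on $[0,1]^{w'}$, let
$$F(z)=\sum_{u\in U}\chi(bz-u)\big(P(bz-u)+\xi_u\big).$$
The summands have disjoint supports. This gives tameness, and it gives the Lipschitz bound for a suitable $\kappa\ge2^{d_{\max}+1}$.

Images of kept points from one cube are $bh$-separated. Images of two kept points from different cubes are within $\frac14n^{-1/w'}$ with probability at most $1/(2n)$. For some choice of the shifts, at most half of the kept points therefore belong to such a close pair. Delete them. ∎

Let $i$ attain the maximum in $\widetilde\rho(T)$. For $j\le i$, set $w_j=\min\{d_j,\dots,d_i\}$, which is nondecreasing in $j$. Since $w_j=d_{j'}$ for some $j'\in[j,i]$,
$$L^{i-j}T^{-1/w_j}\ge h_i(T).\tag{11}$$

Choose an integer $s$ with $L^s\ge\kappa$ and $\kappa^{2\bar\nu/s}\le e^\delta$. Put $b=L^s/\kappa$, $K=\lfloor(i-1)/s\rfloor$, and $j_l=1+ls$. Start from $n=4T\kappa^K$ grid points of $[0,1]^{w_1}\subset\mathcal X$.

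For $l=1,\dots,K$, apply Lemma 3 to the current points, with $w=w_{j_{l-1}}$ and $w'=w_{j_l}$. Realize the resulting map by $s-1$ layers $LP\tau$, followed by the $L$-Lipschitz layer $F(\cdot/L^{s-1})$. Fill the remaining positions before layer $i$ with $P\tau$. All layers belong to a tame family depending only on $d_{\max},L,\delta$.

At least $4T$ points survive in $\mathcal X^{(i)}$. Using $j_K>i-s$ and (11), their separation is at least
$$\frac14\min_{0\le l\le K}b^{K-l}n^{-1/w_{j_l}}\ \ge\ \frac1{16}L^{-s}\kappa^{-2K}h_i(T).$$
The right side is at most $1$, and $\kappa^{-2\bar\nu K}\ge e^{-\delta m}$. Lemma 2 completes the proof. ∎

## C Volume Growth (Proofs of Theorems 5 and 6)

Throughout this appendix, the network has width $p>d$, and $\nu>1$. Let $\gamma=1/(2\nu)$ and $J_j=\det(DG_j^\top DG_j)^{1/2}$. By Sobolev embedding, admissible layers are uniformly bounded in $C^{l,\beta}$ for any integer $l\ge0$ and $\beta\in(0,1)$ with $l+\beta<\nu$.

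### C.1 Regret in Terms of Volume

**Lemma 4.** *Fix $m$ and $V_1,\dots,V_m>0$. Suppose that $\int_{\mathcal X}J_{i-1}\le V_i$ for every $i$ and every network in the class. Then, for all sufficiently large $n$, uniformly over the class, GPN-UCB satisfies*
$$r_{(n)}\le Cn^{-\nu/d}\Big(\sum_{i=1}^m\big(A_iV_i^{\nu/d}\big)^\gamma\Big)^{1/\gamma}.$$

*Proof.* For fixed $m$, the derivatives $DG_{i-1}$ are uniformly bounded and uniformly $\beta$-Hölder for some $\beta>0$. As $h\to0$, partition $\mathcal X$ into cubes of side $a$, chosen so that $h/a\to0$ and $a^{1+\beta}/h\to0$.

On the cube with center $x$, the map $G_{i-1}$ is within $h/2$ of its linearization once $h$ is small. Let $s_1,\dots,s_d$ be the singular values of $DG_{i-1}(x)$. The linearized image lies in a $d$-dimensional box with sides $\sqrt d\,as_l$. The number of balls of radius $h/2$ needed to cover it is at most
$$C\prod_{l=1}^d(1+as_l/h)=C(a/h)^d\big(J_{i-1}(x)+o(1)\big).$$
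Sum over the cubes and use the equicontinuity of $J_{i-1}$. For all small $h$, uniformly over the class, $\mathcal X^{(i)}$ is covered by at most $CV_ih^{-d}$ balls of radius $h$.

The second part of Lemma 1, with $s=d$ and $W=(CV_i)^{1/d}$, gives $\sigma_{(l)}^{(i)}\le C(V_i/l)^{\nu/d}$ for $l\ge n_0$. For large $n$, it follows that
$$\sum_{l\le n}\big(\sigma_{(l)}^{(i)}\big)^\gamma\le n_0+C\sum_{l\le n}(V_i/l)^{1/(2d)}\le Cn(V_i/n)^{1/(2d)}.$$
Substituting into (5) proves the lemma. ∎

### C.2 Proof of Theorem 5

Let $v_j>0$ be the supremum of $L^{-jd}\int_{\mathcal X}J_j$ over all choices of $j$ admissible layers with output dimension $p$. For large $T$, we have $\rho(T)=L^{\nu(m-1)}T^{-\nu/d}$. Lemma 4 therefore gives
$$\limsup_{T\to\infty}\frac{\mathsf r_T}{\rho(T)}\le C\Big(\sum_{i=1}^mL^{-\gamma(\nu-1)(m-i)}\,v_{i-1}^{1/(2d)}\Big)^{1/\gamma}.$$
It suffices to prove that $v_j\to0$.

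The matrices $Q_j=L^{-2j}DG_j^\top DG_j$ satisfy $0\preceq Q_{j+1}\preceq Q_j\preceq I$, so $v_j$ is nonincreasing. Suppose, for a contradiction, that $v_j>\eta>0$ for all $j$.

**Step 1: Uniform regularity after rescaling.** Fix $0<\beta<\min\{1,\nu-2\}$. For $j\ge1$, let $\Phi_j(u)=G_j(L^{-j}u)$. These maps are $1$-Lipschitz and bounded by $B$. With $f=f^{(j+1)}$, we have $\Phi_{j+1}(u)=f(\Phi_j(u/L))$, so
$$D^2\Phi_{j+1}(u)=L^{-2}\big[(D^2f\circ\Phi_j)(D\Phi_j,D\Phi_j)+(Df\circ\Phi_j)D^2\Phi_j\big](u/L).$$
As $\|Df\|\le L$, this gives $\|D^2\Phi_{j+1}\|_\infty\le C+L^{-1}\|D^2\Phi_j\|_\infty$. The second derivatives are thus uniformly bounded. The same identity then bounds the Hölder seminorms by $[D^2\Phi_{j+1}]_\beta\le C+L^{-1-\beta}[D^2\Phi_j]_\beta$.

Hence the $\Phi_j$ are bounded in $C^{2,\beta}$, uniformly in $j$ and in the network. In particular, $Q_j$ is $CL^j$-Lipschitz.

**Step 2: A bounded flat limit.** For each large integer $s$, choose $s^2+1$ layers with $\int_{\mathcal X}(\det Q_{s^2+1})^{1/2}>\eta$. By telescoping, some $j\in\{1,1+s,\dots,1+(s-1)s\}$ satisfies
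$$\int_{\mathcal X}\mathrm{tr}(Q_j-Q_{j+s})\le d/s.$$

Partition $\mathcal X$ into congruent cubes of side $\ell L^{-j-s}$, where $\frac12s^{1/(2d)}\le \ell\le s^{1/(2d)}$. The set where $(\det Q_j)^{1/2}\ge\eta/2$ has measure at least $\eta/2$. The cubes on which the mean of $\mathrm{tr}(Q_j-Q_{j+s})$ exceeds $4d/(\eta s)$ have total measure at most $\eta/4$. Choose a cube that meets the former set and is not one of the latter cubes. Let $x_s$ be its center.

On this cube, $Q_j$ varies by at most $C\ell L^{-s}$. Thus $\det Q_j(x_s)\ge\eta^2/4-o(1)$. Moreover, the map $\Theta_s(u)=G_{j+s}(x_s+L^{-j-s}u)$ satisfies
$$\int_{[-\ell/2,\ell/2]^d}\big\|D\Theta_s^\top D\Theta_s-Q_j(x_s)\big\|\,du\le \ell^d\Big(\frac{4d}{\eta s}+C\ell L^{-s}\Big)\longrightarrow0.$$
By Step 1 and the Arzelà–Ascoli theorem, a subsequence converges locally in $C^2$ to a map $\Theta:\mathbb R^d\to\mathbb R^p$. This map is bounded in $C^{2,\beta}$, and $D\Theta^\top D\Theta$ is a constant positive definite matrix.

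Translate the argument along a sequence on which $\|\Theta\|$ approaches its supremum, and take another limit. We may then assume that $\|\Theta\|$ is maximal at $0$.

**Step 3: No such limit exists.** This is the classical argument of Tompkins (1939) and Otsuki (1953), which we give for $C^2$ maps. Subscripts denote directional derivatives.

Since the metric is constant, $\langle\Theta_{vw},\Theta_z\rangle$ is antisymmetric in $(w,z)$. It is also symmetric in $(v,w)$, so it vanishes. The identity
$$\langle\Theta_{vv},\Theta_{ww}\rangle-\|\Theta_{vw}\|^2=\partial_w\langle\Theta_{vv},\Theta_w\rangle-\partial_v\langle\Theta_{vw},\Theta_w\rangle$$
holds for smooth maps, and hence distributionally for $C^2$ maps. Therefore $\langle\Theta_{vv},\Theta_{ww}\rangle=\|\Theta_{vw}\|^2$ everywhere.

At the maximum point $0$, we have $\|\Theta_v\|^2+\langle\Theta,\Theta_{vv}\rangle\le0$. So $\Theta_{vv}(0)\ne0$ for every real $v\ne0$.

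On the other hand, $D^2\Theta(0)$ takes values in the normal space, which has dimension $p-d<d$. Fewer than $d$ homogeneous quadratic equations in $d$ complex variables have a common nonzero solution. Writing such a solution of $D^2\Theta(0)(z,z)=0$ as $z=v+\mathrm iw$ gives $\Theta_{vv}=\Theta_{ww}$ and $\Theta_{vw}=0$ at $0$. The preceding identity forces $\Theta_{vv}(0)=\Theta_{ww}(0)=0$, although $v$ and $w$ are not both zero. This is the required contradiction. ∎

### C.3 Proof of Theorem 6

**Upper bound.** Each layer has a derivative with squared Frobenius norm at most $pL^2$. By the AM–GM inequality, it expands $d$-dimensional volume by at most $(pL^2/d)^{d/2}$. Apply Lemma 4 with $V_i=(pL^2/d)^{(i-1)d/2}$, for which
$$A_iV_i^{\nu/d}=(\sqrt pL)^{m-i}\big(\sqrt{p/d}\,L\big)^{\nu(i-1)}\le\Lambda^{m-1}.$$

**Lower bound.** Theorem 3(a) handles the term $\sqrt pL$ in $\Lambda$. For the other term, we build many parallel copies of the input cube.

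By the Schur–Horn theorem (Horn, 1954), there is a real rank-$d$ orthogonal projection on $\mathbb R^p$ with all diagonal entries equal to $d/p$. Write it as $HH^\top$, where $H^\top H=I_d$, and choose a unit vector $v$ with $H^\top v=0$. For $S\subset[0,1]$, let
$$Z(S)=\{Hx+tv:\ x\in[0,1]^d,\ t\in S\}.$$
The first layer $H\tau$ produces $Z(\{0\})$.

Fix a smooth $\chi$ equal to $1$ on $Z([0,1])$ and compactly supported in $\{z:H^\top z\in(-1/2,3/2)^d\}$. Let $\kappa\ge2$ be a common Lipschitz constant of the maps $\chi(z)(z+\xi v)$ for $\xi\in[0,1/2]$. Choose a small $\epsilon\in(0,1)$ and then a large integer $s$ such that $\lambda=(L-\epsilon)\sqrt{p/d}$ satisfies
$$\Big(\frac{\lambda^{s-1}}{4\kappa}\Big)^{1/s}\ge\max\big\{1,\;e^{-\delta/\nu}\sqrt{p/d}\,L\big\}.$$

A block begins with $s-1$ copies of $(\lambda HH^\top+\epsilon vv^\top)\tau$. Each row of this matrix has norm at most $\lambda\sqrt{d/p}+\epsilon=L$. The block ends with the $1$-Lipschitz layer
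$$z\mapsto\sum_u\chi(z/\kappa-Hu)\,(z/\kappa-Hu+\xi_uv).$$
The sum is over $u\in2\mathbb Z^d$ with $u+[0,1]^d\subset[0,\lambda^{s-1}/\kappa]^d$. Its terms have disjoint supports, and there are at least $(\lambda^{s-1}/(4\kappa))^d$ of them.

The image of $Z(S)$ under the block contains $Z(S')$, where $S'$ consists of the numbers $\epsilon^{s-1}t/\kappa+\xi_u\in[0,1]$ with $t\in S$. For finite $S$, a generic choice of $\xi_u\in[0,1/2]$ makes all these numbers distinct.

Use $K=\lfloor(m-2)/s\rfloor$ blocks, and fill the remaining positions before layer $m$ with $\tau$. The layers belong to a tame family independent of $m$ and $T$. The set $\mathcal X^{(m)}$ contains $N\ge(\lambda^{s-1}/(4\kappa))^{dK}$ disjoint parallel unit cubes.

For sufficiently large $T$, grids on these cubes give $4T$ points that are $(N/(5T))^{1/d}$-separated. Lemma 2 with $i=m$ yields
$$\mathsf r_T\ge c(N/T)^{\nu/d}\ge c_\delta e^{-\delta m}\big(\sqrt{p/d}\,L\big)^{\nu(m-1)}T^{-\nu/d}.\qquad∎$$
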